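# Principal stratification analysis under shape ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal causal effects describe how a treatment acts within subgroups defined by the joint potential values of an intermediate variable. The principal score method identifies them under monotonicity and general principal ignorability. Existing relaxations of the method replace these assumptions by sensitivity parameters that the analyst must supply. We keep only one consequence of general principal ignorability: given the covariates, the outcome distributions of the strata have a common shape. The shape is unknown, and the locations and scales may depend arbitrarily on the stratum, the treatment and the covariates. Under monotonicity, we give a necessary and sufficient condition for identification in this larger model and recover the principal score formula as a special case. Without monotonicity, we show that the principal scores and all principal causal effects are globally identified, apart from explicit ties among the scores, whenever the strata differ in at least two of the four observed groups. The sensitivity parameters are then functions of the observed distribution. The location model needs no condition on the shape. The location-scale model needs only the classical condition under which finite mixtures with a known shape are identifiable. We also treat truncation by death and multi-level intermediate variables, and construct consistent estimators.

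**Keywords:** Causal inference; Finite mixture; Location-scale family; Monotonicity; Nonparametric identification; Principal ignorability; Principal score.

## 1. Causal Inference within Latent Strata

Noncompliance, truncation by death and surrogate evaluation all involve a variable measured between the treatment and the outcome. Frangakis and Rubin (2002) defined causal effects within principal strata, the subgroups formed by the two potential values of this variable. With a binary intermediate variable, each observed group is a mixture of two strata. Identification therefore requires recovering both the mixing weights and the component means.

Ding and Lu (2017, Proposition 2) obtained the weights from monotonicity and the means from general principal ignorability, which says that the strata have identical outcome distributions given covariates. Jiang et al. (2022) developed efficient and triply robust estimators under monotonicity and a mean version of ignorability. Tong et al. (2026) replaced monotonicity by a known conditional odds ratio. Chen et al. (2026) and Park et al. (2026) derived sharp bounds under limited violations of ignorability. These sensitivity analyses take the size of the violation as an input.

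Other routes to point identification use the exclusion restriction (Angrist et al. 1996), auxiliary variables (Ding et al. 2011; Jiang and Ding 2021), or Normal outcomes within strata (Zhang et al. 2009). Without monotonicity, Jiang et al. (2016) studied local identifiability from several trials. Wu and Antonelli (2024) showed in parametric models that a violation of ignorability carries information about the association between the two potential intermediate values. Our main result is a version of that phenomenon with an unknown outcome distribution.

We assume that, given the covariates and the treatment, the outcome distributions of the strata agree up to location and scale. We call this *shape ignorability*. It contains both general principal ignorability and the Normal mixture model, and it leaves the stratum means unrestricted. Our main result, Proposition 4, determines when it identifies the principal scores and the principal causal effects without monotonicity. For each admissible shape, it does so at almost every value of the scores, locations and scales. The argument uses no auxiliary variable and applies even without covariates.

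The result rests on a uniqueness theorem for two mixtures that share an unknown shape, which to our knowledge is new. A single two-component location mixture can be identified when the shape is symmetric (Bordes et al. 2006; Hunter et al. 2007). We use the second mixture in place of symmetry, and we allow unequal scales. Comparing a shift mixture with a pure sample goes back at least to Good (1979), and eliminating a common factor by cross-convolution is familiar from blind channel identification (Xu et al. 1995). Cross-convolution fails with unequal scales because affine maps do not commute. We replace it by a counting argument for group rings due to Tamari (1954), combined with an ordering of the affine group.

Section 2 introduces the notation and assumptions, and Section 3 gives the identification results. Section 4 covers truncation by death and multi-level intermediate variables. Section 5 turns to model checking and estimation, and Section 6 discusses limitations. All proofs are in the supplementary material.

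## 2. Potential Outcomes, Principal Scores and Shape Ignorability

Let $X$ be pretreatment covariates and $Z$ a binary treatment. Let $S(z)\in\{0,1\}$ and $Y(z)\in\mathbb R$ be the potential intermediate variable and outcome, with $E|Y(z)|<\infty$. We observe $X$, $Z$, $S=S(Z)$ and $Y=Y(Z)$.

**Assumption 1 (Randomization and Overlap).** $Z\perp\!\!\!\perp\{X,S(1),S(0),Y(1),Y(0)\}$ and $0<\Pr(Z=1)<1$. For $z=0,1$, the probability $p_z(X)=\Pr(S=1\mid Z=z,X)$ lies in $(0,1)$ almost surely.

Write $U=jk$ when $S(1)=j$ and $S(0)=k$. The principal scores are $e_u(x)=\Pr(U=u\mid X=x)$, with means $\pi_u$. For $\pi_u>0$, the principal causal effect (PCE) is
$$ACE_u=E\{Y(1)-Y(0)\mid U=u\}.$$
Let $H_{z,u}$ be the law of $Y(z)$ given $(U=u,X=x)$, and $m_{z,u}$ its mean. Let $G_{zs}$ be the law of $Y$ given $(Z=z,S=s,X=x)$. We often suppress $x$. Each observed *cell* $(z,s)$ contains one concordant and one discordant stratum, and we call the difference of their scores its *gap*.

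| Cell $(z,s)$ | Concordant stratum | Discordant stratum | Gap $d_{zs}$ |
|---|---|---|---|
| $(1,1)$ | $11$ | $10$ | $e_{10}-e_{11}$ |
| $(1,0)$ | $00$ | $01$ | $e_{01}-e_{00}$ |
| $(0,1)$ | $11$ | $01$ | $e_{01}-e_{11}$ |
| $(0,0)$ | $00$ | $10$ | $e_{10}-e_{00}$ |

For a stratum $u$ in cell $(z,s)$, define its share, weight and offset by
$$r_{z,u}(x)=\frac{e_u(x)}{\Pr(S=s\mid Z=z,X=x)},\qquad w_{z,u}(x)=r_{z,u}(x)\frac{\Pr(S=s\mid Z=z)}{\pi_u},$$
$$b_{z,u}(x)=m_{z,u}(x)-E(Y\mid Z=z,S=s,X=x),$$
with $b_{z,u}(x)=0$ if $e_u(x)=0$. By Bayes' rule, $w_{z,u}$ converts the covariate distribution of the cell into that of the stratum. Hence, for $u=jk$,
$$ACE_u=E\big[w_{1,u}(X)\{Y+b_{1,u}(X)\}\mid Z=1,S=j\big]-E\big[w_{0,u}(X)\{Y+b_{0,u}(X)\}\mid Z=0,S=k\big].\tag{1}$$

Ding and Lu (2017) used the next two assumptions.

**Assumption 2 (Monotonicity).** $S(1)\ge S(0)$.

**Assumption 3 (General Principal Ignorability, GPI).** $Y(z)\perp\!\!\!\perp U\mid X$ for $z=0,1$.

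Monotonicity identifies the weights in (1), and GPI sets the offsets to zero. This is their Proposition 2. We will recover both the weights and the offsets from the data.

Let $\mathcal G$ be either the *location group* of maps $y\mapsto a+y$, or the *location-scale group* of maps $y\mapsto a+\sigma y$ with $\sigma>0$. For $T\in\mathcal G$, the *image* $TF$ of a law $F$ is the law of $T(\epsilon)$ when $\epsilon\sim F$. Two laws have the *same shape* if one is an image of the other. Our statements hold for both groups unless one is named.

**Assumption 4 (Shape Ignorability, SI).** For each $z$ and almost every $x$, the laws $H_{z,u}$ with $e_u(x)>0$ have the same shape.

The shape may change with $z$ and $x$. For instance, SI holds whenever
$$Y(z)=a_{z,U}(X)+\sigma_{z,U}(X)\,\epsilon_z,\qquad \epsilon_z\perp\!\!\!\perp U\mid X,$$
for arbitrary functions $a_{z,u}$ and $\sigma_{z,u}>0$, with $\sigma_{z,u}=1$ for the location group.

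**Example 1 (Ignorable strata).** GPI is the case $a_{z,u}=0$ and $\sigma_{z,u}=1$. It implies SI for both groups, and the converse fails.

**Example 2 (Normal mixtures).** If every $H_{z,u}$ is Normal, with arbitrary means and positive variances, then SI holds for the location-scale group.

Let $\theta(x)$ collect the scores $e_u(x)$ and the laws $H_{z,u}$ of the strata with positive scores. We say that $\theta(x)$ is *identified* if no other value allowed by the model gives the same $p_z(x)$ and $G_{zs}$. If this holds for almost every $x$, then the laws of $\{X,U,Y(z)\}$ are identified, and so is every term in (1).

## 3. Nonparametric Identification under Shape Ignorability

### 3.1. Two Mixtures with a Common Unknown Shape

Call a law $F$ *free* if the family $(TF)_{T\in\mathcal G}$ is linearly independent. This is the condition of Yakowitz and Spragins (1968) for finite mixtures of the family to be identifiable when $F$ is known.

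**Assumption 5 (Freeness).** $G_{11}$ and $G_{01}$ are free for almost every $x$.

This assumption concerns only the observed distribution.

**Proposition 1.**

(a) A finite mixture of images of $F$ is free if and only if $F$ is free.

(b) For the location group, every law is free.

(c) For the location-scale group, $F$ is free under any one of these conditions:

1. $F$ has unbounded support and an everywhere finite moment generating function.
2. Its characteristic function $\phi(t)$ is nonzero for large $t$, and $\phi(\lambda t)/\phi(t)\to0$ as $t\to\infty$ for every $\lambda>1$.
3. $F$ is carried by $(0,\infty)$ and has a positive real-analytic density $f$ there, with $f(\lambda y)/f(y)\to0$ as $y\to\infty$ for every $\lambda>1$.

The last two conditions follow the tail argument of Teicher (1963). They cover the Normal, Logistic, Student, Gamma, Weibull and log-Normal laws.

In the next result, we merge equal components of a mixture and discard components of weight zero.

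**Proposition 2.** Let $G_1$ and $G_0$ each be a mixture of at most two images of one law $F$, and let $G_1$ be free. Consider all representations of $G_1$ and $G_0$ as mixtures of at most two images of a common law, with no restriction on that law.

(a) If $G_1$ and $G_0$ have different shapes, then all representations have the same components with the same weights.

(b) If they have the same shape, then in every representation the two mixtures have the same unordered weights. One representation has a single component in each mixture.

Thus a nontrivial decomposition is unique exactly when the two observed laws differ in shape. Neither law needs to be a pure component.

### 3.2. Principal Scores and Principal Causal Effects

Call a cell $(z,s)$ *split* at $x$ if its two strata have positive scores and different laws $H_{z,u}$. Under GPI no cell is split.

**Under Monotonicity.** Each arm has a cell that contains only one stratum and therefore displays the shape.

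**Proposition 3.** Under Assumption 1, Monotonicity, SI and Freeness, the laws of $\{X,U,Y(z)\}$, $z=0,1$, are identified if and only if, for almost every $x$, no split cell has gap zero. In particular, all PCEs are identified if $p_1(X)\ne2p_0(X)$ and $1-p_0(X)\neq2\{1-p_1(X)\}$ almost surely.

For the location group the offsets have a closed form. Let $\kappa_j$ denote the $j$th cumulant.

**Corollary 1.** Suppose that Assumption 1, Monotonicity and SI for the location group hold, and that third moments are finite. Put $\Delta_1=\kappa_3(G_{11})-\kappa_3(G_{10})$ and $\Delta_0=\kappa_3(G_{00})-\kappa_3(G_{01})$. Then $b_{1,00}=b_{0,11}=0$. For a stratum $u$ in cell $(z,z)$ with share $r=r_{z,u}\notin\{0,1/2\}$,
$$b_{z,u}=\left\{\frac{(1-r)^2\,\Delta_z}{r(1-2r)}\right\}^{1/3}.$$

If GPI holds, then the condition of Proposition 3 holds and the offsets vanish. Freeness is automatic for the location group. Subject to overlap, we therefore recover Proposition 2 of Ding and Lu (2017) for every outcome distribution, without having to know in advance that GPI is true.

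For the location-scale group, Freeness cannot simply be omitted. The Uniform law on $[0,1]$ is a mixture of the Uniform laws on $[0,r]$ and $[r,1]$ with weights $r$ and $1-r$. A Uniform cell may therefore be split or unsplit.

**Without Monotonicity.** The score vectors with the observed margins are the nonnegative vectors of the form
$$e^t=(e_{11}+t,\;e_{10}-t,\;e_{01}-t,\;e_{00}+t).$$
Call the scores *untied* if, for every ordering $(u_1,u_2,u_3,u_4)$ of the four strata,
$$e_{u_1}\ne e_{u_2},\qquad e_{u_1}+e_{u_2}\ne e_{u_3}+e_{u_4},\qquad e_{u_1}e_{u_2}\ne e_{u_3}e_{u_4}.\tag{2}$$
This removes a closed null set from the simplex, and it allows one score to be zero. The following is our main result.

**Proposition 4.** Suppose that Assumption 1, SI and Freeness hold, and fix $x$ at which the scores are untied.

(a) If at least two cells are split, then $\theta(x)$ is identified.

(b) Suppose exactly one cell is split, with gap $d$. If $e^d$ has a negative entry, then $\theta(x)$ is identified. Otherwise exactly two score vectors, $e$ and $e^d$, are compatible with the data.

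(c) If no cell is split, then every nonnegative $e^t$ is compatible with the data, and $\theta(x)$ is not identified.

(d) In all three cases, $\theta(x)$ is identified once the scores are known.

Consequently, if the scores are untied almost surely, the laws of $\{X,U,Y(z)\}$ are identified if and only if almost every $x$ falls under (a) or the first case of (b). Formula (1) then identifies all PCEs.

The conditions on ties and splits apply only to the true parameter. Uniqueness holds against every competitor satisfying SI, whatever its shape or scores. For any free shapes, case (a) covers Lebesgue-almost every value of the scores, locations and scales.

In case (a), the sensitivity parameters of Ding and Lu (2017),
$$\varepsilon_1=\frac{m_{1,10}}{m_{1,11}},\qquad \varepsilon_0=\frac{m_{0,10}}{m_{0,00}},\qquad \xi=\frac{e_{01}}{e_{10}},$$
are identified wherever they are defined, and they may vary freely with $x$. The same is true of the odds ratio of Tong et al. (2026). The observed distribution then determines whether Monotonicity holds. For untied scores, part (d) extends Proposition 6 of Ding and Lu (2017), which takes $\xi$ as known, from GPI to SI.

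## 4. Truncation by Death and General Intermediate Variables

### 4.1. Truncation by Death

When $Y(z)$ is defined only if $S(z)=1$, each arm supplies one outcome distribution. We can apply Proposition 2 across the arms if they share a shape. This does not follow from GPI, but it holds in the Normal model of Zhang et al. (2009).

**Proposition 5.** Under Assumption 1, consider the model in which $H_{1,11}$, $H_{1,10}$, $H_{0,11}$ and $H_{0,01}$ have the same shape at almost every $x$. Suppose that, almost surely, $G_{11}$ is free, both survivor cells are split, the scores $e_{11},e_{10},e_{01}$ are distinct, and $e_{11}^2\ne e_{10}e_{01}$. Then the principal scores and the survivor average causal effect $ACE_{11}$ are identified.

### 4.2. Intermediate Variables with More Than Two Levels

Let $S$ take values in $\{1,\dots,K\}$ with $K\ge2$, so that there are $K^2$ strata. Under SI, write $H_{z,u}=T_{z,u}F_z$. For $T(y)=a+\sigma y$, put $\chi(T)=a$ for the location group and $\chi(T)=\log\sigma$ for the location-scale group.

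**Proposition 6.** Assume randomization and SI. Suppose that for almost every $x$:

1. The laws $F_1$ and $F_0$ are free.
2. The $K^2$ principal scores are positive and distinct.
3. For each $z$, the numbers $\chi(T_{z,u})-\chi(T_{z,11})$, $u\ne11$, are linearly independent over $\mathbb Q$.

Then all $K^2$ principal scores and PCEs are identified.

The last two conditions exclude a null set of parameter values. The margins of $S(1)$ and $S(0)$ leave $(K-1)^2$ degrees of freedom in the scores at each $x$, and SI determines all of them.

## 5. Balancing Properties and Estimation

We return to binary $S$.

### 5.1. Balancing Properties

SI restricts the observed distribution, so it can be checked. The restriction is simplest for the location group. In cell $(z,s)$, let $q_{zs}$ be the share of the discordant stratum. Let $\delta_{zs}$ be its mean minus that of the concordant stratum, with $\delta_{zs}=0$ if either stratum is absent.

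**Corollary 2.** Suppose that Assumption 1 and SI for the location group hold. Given $X=x$, let $B_{zs}\sim\mathrm{Bernoulli}(q_{zs})$ be independent of the data. Then $Y+\delta_{z0}B_{z0}$ in cell $(z,1)$ and $Y+\delta_{z1}B_{z1}$ in cell $(z,0)$ have the same law up to a shift. In particular, whenever the moments exist,
$$\kappa_j(G_{z1})-\kappa_j(G_{z0})=\delta_{z1}^{\,j}\kappa_j(B_{z1})-\delta_{z0}^{\,j}\kappa_j(B_{z0})\qquad(j\ge2).\tag{3}$$

The unknown shape does not appear in (3). These equations can be used to estimate the parameters and to assess the fit.

### 5.2. Estimating Principal Causal Effects

Suppose we have $n$ independent observations with $X\in\mathbb R^p$. Fix $C>0$. Let $\Theta$ consist of all $\vartheta=(e,\{T_{z,u}\},F_1,F_0)$ with $|a_{z,u}|\le C$, $|\log\sigma_{z,u}|\le C$ and $\int y^2\,dF_z\le C$. If Monotonicity is imposed, add the constraint $e_{01}=0$.

Let $Q_z(\vartheta)$ be the implied law of $(S,Y)$ in arm $z$. Measure the distance between two such laws by $D(Q,Q')=\sum_l2^{-l}|\int\varphi_l\,d(Q-Q')|$. Here $(\varphi_l)$ is a sequence of continuous functions, bounded by one, that determines weak convergence.

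Divide the sample in half. In the first half, let $\widehat Q_{z,x}$ be the empirical law of $(S,Y)$ among the $k_n$ nearest neighbors of $x$ in arm $z$, with distance ties handled as in Stone (1977). Let $\widehat\vartheta(x)$ be the first member of a fixed dense sequence in $\Theta$ that minimizes $\sum_zD\{\widehat Q_{z,x},Q_z(\vartheta)\}$ to within $1/n$. With sums over the second half, define
$$\widehat{ACE}_u=\frac{\sum_i\widehat e_u(X_i)\{\widehat m_{1,u}(X_i)-\widehat m_{0,u}(X_i)\}}{\sum_i\widehat e_u(X_i)}.$$

**Proposition 7.** Under Assumption 1, suppose that for almost every $x$ the true $\theta(x)$ is identified and is represented by a point of $\Theta$. If $k_n\to\infty$ and $k_n/n\to0$, then $\widehat{ACE}_u\to ACE_u$ in probability for every $u$ with $\pi_u>0$.

This requires no smoothness in $x$. For the location group and discrete covariates, a moment estimator attains the parametric rate. At each $x$, fit $\eta=(e,\{\delta_{zs}\})$ by least squares to the sample versions of $p_1$, $p_0$ and the left sides of (3) for $j=2,\dots,7$. Minimize over a compact set on which $0<p_z<1$ and whose relative interior contains the truth. The offsets are $(1-q_{zs})\delta_{zs}$ for the discordant stratum and $-q_{zs}\delta_{zs}$ for the concordant one. Substitute the fitted values into the sample version of (1).

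**Proposition 8.** Suppose that Assumption 1 and SI for the location group hold, $X$ takes finitely many values, and $E(Y^{14})<\infty$. Suppose also that at each $x$ the scores are untied and all four cells are split. Then the moment estimators of the four PCEs are $\sqrt n$-consistent and jointly asymptotically Normal.

## 6. Discussion

GPI requires the strata to agree in location, scale and shape. We have shown that agreement in shape generally suffices for identification, and that differences in location or scale then reveal the principal scores. The results also show that the identifying power of the Normal mixture model generally survives when Normality is replaced by an unknown common shape.

SI is weaker than GPI, but it is not nested with the within-cell mean version of ignorability, which also suffices for the formula of Ding and Lu (2017). Together with Monotonicity, that version fits every observed distribution with $p_1(X)\ge p_0(X)$, because we may give each stratum the law of its cell. Any larger model that still identifies the PCEs must therefore return the same formula. Identifying nonzero offsets requires a model that does not contain it.

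The results have three main limitations. First, for a binary outcome that is nondegenerate in every stratum, SI reduces to GPI, so the gain is for quantitative outcomes. Second, the results of Section 5.2 are pointwise. The cube root in Corollary 1 warns that estimation is delicate when the strata are nearly indistinguishable, as Ho et al. (2022) found for Normal mixtures. Sensitivity analysis remains useful there. Third, we have proved consistency but no rate for the location-scale group. Rates and uniformly valid inference for that model remain open.

# Supplementary material

Section A.1 proves the results on mixtures. Section A.2 treats binary intermediate variables, Section A.3 treats multi-level ones, and Section A.4 proves the results on balancing and estimation.

## A.1. Proofs of the Propositions on Mixtures

Let $R$ be the ring of finite formal sums $\rho=\sum_ic_iT_i$, with $c_i\in\mathbb R$ and $T_i\in\mathcal G$. Multiplication is induced by composition of maps, and $1$ denotes the identity map. The ring acts on finite signed measures by $\rho F=\sum_ic_iT_iF$, and $(\rho\rho')F=\rho(\rho'F)$. Thus $F$ is free exactly when $\rho F=0$ implies $\rho=0$. A *mixing element* of $R$ has positive coefficients summing to one. A *monomial* $cT$ with $c\ne0$ is invertible.

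Write $T\prec T'$ if $T(y)<T'(y)$ for all large $y$. This is a total order on $\mathcal G$, and composition on either side preserves it. For $\rho\neq0$, let $L(\rho)$ be the monomial of $\rho$ with the least group element. Then $L(\rho\rho')=L(\rho)L(\rho')$. In particular, $R$ has no zero divisors, and nonzero factors can be cancelled.

We need three lemmas. The first is Tamari's argument.

**Lemma A.1.** For nonzero $\rho_1,\rho_0\in R$, there are nonzero $\alpha,\beta\in R$ with $\alpha\rho_1=\beta\rho_0$.

*Proof.* The translations form an abelian normal subgroup of $\mathcal G$ with abelian quotient, so $\mathcal G$ is solvable. Every solvable group satisfies the Følner condition (Ceccherini-Silberstein and Coornaert 2010, Chapter 4): for each finite $E\subset\mathcal G$ and $\epsilon>0$, there is a nonempty finite $\Phi\subset\mathcal G$ with $|\Phi g\setminus\Phi|<\epsilon|\Phi|$ for all $g\in E$.

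Let $E$ be the union of the supports of $\rho_1$ and $\rho_0$, and take $\epsilon=1/|E|$. Then $|\Phi E|<2|\Phi|$. For $\alpha,\beta$ supported on $\Phi$, the linear map $(\alpha,\beta)\mapsto\alpha\rho_1-\beta\rho_0$ goes from dimension $2|\Phi|$ into dimension $|\Phi E|$. It therefore has a nonzero kernel element. Both of its coordinates are nonzero because $R$ has no zero divisors. ∎

**Lemma A.2.** Let $\mu_1,\mu_0,\nu_1,\nu_0$ be mixing elements with at most two terms each, and suppose $\mu_1\ne T\mu_0$ for every $T\in\mathcal G$. If $\alpha\mu_1=\beta\mu_0$ and $\alpha\nu_1=\beta\nu_0$ for some nonzero $\alpha,\beta\in R$, then $\nu_1=\mu_1T$ and $\nu_0=\mu_0T$ for some $T\in\mathcal G$.

*Proof.* Put $M=L(\mu_0)$ and $N=L(\mu_1M^{-1})$, and define $M',N'$ in the same way from $\nu_0,\nu_1$. Then
$$\mu_0=(1+B)M,\quad \mu_1=N(1+A)M,\quad \nu_0=(1+B')M',\quad\nu_1=N'(1+A')M'.$$
Each of $A,B,A',B'$ is either zero or a positive multiple of a group element greater than $1$. Taking least terms in the two hypotheses gives $L(\alpha)N=L(\beta)=L(\alpha)N'$, so $N=N'$. Replacing $\alpha$ by $\alpha N$, we obtain
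$$\alpha(1+A)=\beta(1+B),\qquad\alpha(1+A')=\beta(1+B').\tag{A.1}$$

If $A=B$, then $\mu_1=N\mu_0$, and $N$ has coefficient one by comparison of total masses. This is excluded, so $A\ne B$. By (A.1), it follows that $\alpha\ne\beta$ and $A'\ne B'$. Rewrite (A.1) as
$$(\beta-\alpha)(1+B)=\alpha(A-B),\qquad(\beta-\alpha)(1+B')=\alpha(A'-B').$$
Taking least terms gives $L(A-B)=L(A'-B')$.

We now show that $A=A'$ and $B=B'$. The system (A.1) is symmetric under the exchange of $(\alpha,A,A')$ with $(\beta,B,B')$. We may therefore assume that the common least term has a positive coefficient. Its group element $g$ must then occur in both $A$ and $A'$, so $A=cg$ and $A'=c'g$ with $c,c'>0$. Subtracting the two equations in (A.1) gives
$$\alpha(c-c')g=\beta(B-B').\tag{A.2}$$

Suppose $c\ne c'$. Then $\alpha=\beta\gamma$, where $\gamma=(B-B')g^{-1}/(c-c')$ has at most two terms. Cancelling $\beta$ in (A.1) gives $\gamma(1+A)=1+B$. Hence $L(\gamma)=1$, and $\gamma\neq1$ because $A\ne B$. So $\gamma=1+C$, where $C$ is a monomial whose group element exceeds $1$, and
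$$A+C+CA=B.$$
The group element of $CA$ strictly exceeds those of $A$ and $C$, so this term cannot cancel. Since $B$ has at most one term, $A+C=0$ and $B=-A^2$. This has a negative coefficient, which is impossible.

Thus $c=c'$, and (A.2) gives $B=B'$. It follows that $\nu_s=\mu_sM^{-1}M'$ for $s=0,1$. The monomial $M^{-1}M'$ has coefficient one by comparison of total masses. ∎

**Lemma A.3.** If $\mu$ is a mixing element with at most two terms and $J$ is a finite signed measure with $\mu J=0$, then $J=0$.

*Proof.* The one-term case is immediate. Otherwise $J=-c\,hJ$ for some $c>0$ and $h\in\mathcal G\setminus\{1\}$. If $J\ne0$, comparing total variations gives $c=1$, so $|J|$ is a finite $h$-invariant measure.

The map $h$ is a translation or a dilation about a point. Its nonfixed points are covered by countably many intervals, each of which has pairwise disjoint images under the powers of $h$. Every such interval has $|J|$-measure zero. Hence $J$ is concentrated on the fixed point of $h$, if there is one. Then $hJ=J$, so $J=-J$, a contradiction. ∎

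*Proof of Proposition 1.* (a) Let $G=\mu F$. If $F$ is free and $\rho G=0$, then $\rho\mu=0$, so $\rho=0$. Conversely, suppose $\rho F=0$ with $\rho\ne0$. Lemma A.1 gives nonzero $\alpha,\beta$ with $\alpha\mu=\beta\rho$. Then $\alpha G=0$, so $G$ is not free.

For the remaining parts, suppose $\sum_jc_jT_jF=0$, with distinct maps $T_j(y)=a_j+\sigma_jy$ and nonzero $c_j$. We derive a contradiction in each case.

(b) The characteristic function of $F$ is nonzero near the origin. Hence $\sum_jc_je^{\mathrm ia_jt}$ vanishes there, contradicting the linear independence of distinct exponentials.

(c1) Let $\psi$ be the moment generating function of $F$. After composing with a dilation, assume $\max_j\sigma_j=1$. Then
$$P(t)\psi(t)=-\sum_{\sigma_j<1}c_je^{a_jt}\psi(\sigma_jt),\qquad P(t)=\sum_{\sigma_j=1}c_je^{a_jt}.$$
The sum $P$ has a single dominant term as $t\to\infty$, and also as $t\to-\infty$. So $|P(t)|\ge e^{-C_1|t|}$ for large $|t|$, and the sum on the right is not empty. Let $\sigma_*<1$ be its largest scale.

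Jensen's inequality gives $\psi(\sigma t)\le\psi(t)^\sigma$ for $\sigma<1$. For large $|t|$ with $\psi(t)\ge1$, we obtain $\psi(t)^{1-\sigma_*}\le e^{C_2|t|}$. Thus $\psi(t)\le e^{C_3|t|}$ for all large $|t|$, which forces bounded support.

(c2) Let $\sigma_*$ be the smallest scale. Divide $\sum_jc_je^{\mathrm ia_jt}\phi(\sigma_jt)=0$ by $\phi(\sigma_*t)$. This shows that $\sum_{\sigma_j=\sigma_*}c_je^{\mathrm ia_jt}\to0$ as $t\to\infty$. But the long-run average of its squared modulus is $\sum_{\sigma_j=\sigma_*}c_j^2>0$.

(c3) Let $a_*$ be the smallest location. Then $\sum_{a_j=a_*}c_j\sigma_j^{-1}f(y/\sigma_j)=0$ for small $y>0$, and hence for all $y>0$ by analyticity. The scales in this sum are distinct. Dividing by the term with the largest scale and letting $y\to\infty$ gives $1=0$. ∎

*Proof of Proposition 2.* Let $G_s=\mu_sF=\nu_sF'$, $s=0,1$, be two representations. Both $F$ and $F'$ are free by Proposition 1(a), so distinct group elements give distinct components.

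(a) By Lemma A.1, choose nonzero $\alpha,\beta$ with $\alpha\nu_1=\beta\nu_0$. Then
$$(\alpha\mu_1-\beta\mu_0)F=\alpha G_1-\beta G_0=(\alpha\nu_1-\beta\nu_0)F'=0.$$
Since $F$ is free, $\alpha\mu_1=\beta\mu_0$. The shapes of $G_1$ and $G_0$ differ, so $\mu_1\ne T\mu_0$ for all $T$. Lemma A.2 gives $\nu_s=\mu_sT$ for a common $T$. Then $\mu_0(F-TF')=0$, and Lemma A.3 gives $F=TF'$. The two representations therefore have the same components and weights.

(b) If $G_1=TG_0$, freeness of $F'$ gives $\nu_1=T\nu_0$, so the weights agree. Taking the common law to be $G_0$ gives a representation with single components. ∎

## A.2. Proofs of the Results for a Binary Intermediate Variable

Two models with the same observed distribution have the same $p_z(x)$ and $G_{zs}$ for almost every $x$. It therefore suffices to prove uniqueness at a fixed $x$. A *competitor* is a parameter value in the model with the same observed law at $x$.

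The alternatives used below to prove non-identification only shift the scores and reassign existing conditional laws on measurable sets of $x$. They extend to joint distributions by taking $Y(1)$ and $Y(0)$ independent given $(U,X)$.

*Proof of Proposition 3.* Monotonicity gives $e_{11}=p_0$, $e_{00}=1-p_1$ and $e_{10}=p_1-p_0$. Cell $(1,0)$ contains only stratum $00$. For the truth and for every competitor, each $H_{1,u}$ is therefore an image of $G_{10}$. This law is free by Proposition 1(a). Hence all representations of $G_{11}$ as a mixture of its images have the same components and weights.

If cell $(1,1)$ is unsplit, each of its strata with positive score has law $G_{11}$. If it is split with nonzero gap, the two known shares are distinct and label the components. The same argument applies to cell $(0,0)$, using $G_{01}$.

Conversely, suppose a split cell has gap zero. Exchanging its two component laws preserves SI and the observed law, and it changes $\theta(x)$.

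Finally, $d_{11}=p_1-2p_0$ and $d_{00}=(1-p_0)-2(1-p_1)$, which gives the last assertion. ∎

*Proof of Corollary 1.* The case $r=1$ is trivial. Otherwise let $u'$ be the other stratum in cell $(z,z)$, and put $\delta=m_{z,u}-m_{z,u'}$. Up to a shift, $G_{zz}$ is the convolution of $G_{z,1-z}$ with the law of $\delta$ times a $\mathrm{Bernoulli}(r)$ variable. Cumulants add under convolution, so $\Delta_z=r(1-r)(1-2r)\delta^3$. Since $b_{z,u}=(1-r)\delta$, the formula follows. The other two cells contain one stratum each, so their offsets vanish. ∎

To prove Proposition 4, we need one more lemma.

**Lemma A.4.** Under Assumption 1, SI and Freeness, suppose the scores are untied. Then an arm contains a split cell if and only if its two observed laws have different shapes.

*Proof.* If neither cell is split, both observed laws are images of one law. Conversely, suppose they have the same shape and one cell is split. By Proposition 2(b), both cells are split with the same unordered shares. The pair of scores in one cell is then proportional, in some order, to the pair in the other. Cross-multiplication contradicts the last condition in (2). ∎

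*Proof of Proposition 4.* Take a competitor with scores $e^t$. If an arm contains a split cell, then by Lemma A.4 and Proposition 2(a) the competitor has the same components and weights as the truth in both cells of that arm. In a split cell, the concordant stratum must receive one of the two true scores. Therefore
$$t\in\{0,d_{zs}\}\quad\text{for every split cell }(z,s).\tag{A.3}$$

We first prove (d), so suppose $t=0$. In an arm with a split cell, the components are determined, and the distinct scores label them. In an arm with no split cell, the two observed laws have the same shape. The competitor has the same untied scores as the truth, so Lemma A.4 shows that it has no split cell in this arm either. Each stratum with positive score then has the law of its cell. Thus the competitor equals the truth.

For (a), the four gaps are distinct. Indeed,
$$d_{11}-d_{01}=d_{00}-d_{10}=e_{10}-e_{01},\qquad d_{11}-d_{00}=d_{01}-d_{10}=e_{00}-e_{11},$$
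$$d_{11}-d_{10}=(e_{10}+e_{00})-(e_{11}+e_{01}),\qquad d_{01}-d_{00}=(e_{01}+e_{00})-(e_{11}+e_{10}),$$
and none of these vanishes under (2). With two split cells, (A.3) forces $t=0$, and (d) applies.

For (b), (A.3) gives $t\in\{0,d\}$, where $d\ne0$. If $e^d$ has a negative entry, then $t=0$ and (d) applies. Otherwise use the scores $e^d$, exchange the two laws in the split cell, and give both strata in every other cell the observed law of that cell. This satisfies SI and reproduces the observed law.

For (c), take any nonnegative $e^t$ and give every stratum the observed law of its cell. This also satisfies SI and reproduces the observed law. The admissible values of $t$ form an interval of length $\min(p_1,p_0,1-p_1,1-p_0)>0$. ∎

*Proof of Proposition 5.* If $G_{11}$ and $G_{01}$ had the same shape, Proposition 2(b) would make $(e_{11},e_{10})$ proportional to $(e_{11},e_{01})$ or to $(e_{01},e_{11})$. Both are excluded. Proposition 2(a) therefore determines the components and weights of both cells.

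A competitor with scores $e^t$ must have
$$t\in\{0,e_{10}-e_{11}\}\cap\{0,e_{01}-e_{11}\}=\{0\}.$$
The distinct scores then label $H_{1,11}$ and $H_{0,11}$. Finally, $ACE_{11}=E[e_{11}(X)\{m_{1,11}(X)-m_{0,11}(X)\}]/\pi_{11}$. ∎

## A.3. Proof of the Result for a General Intermediate Variable

*Proof of Proposition 6.* Fix $x$ and an arm. Write its cell laws as $\mu_sF=\nu_sF'$, $s=1,\dots,K$. Here $\mu_s$ is the true mixing element, and the competitor $\nu_s$ has at most $K$ terms. For each $s\neq1$, Lemma A.1 and freeness of $F$ give nonzero $\alpha,\beta$, depending on $s$, such that
$$\alpha\mu_s=\beta\mu_1,\qquad\alpha\nu_s=\beta\nu_1.\tag{A.4}$$
Let $\bar\mu_s$ and $\bar\nu_s$ be the probability measures on $\mathbb R$ obtained by applying the homomorphism $\chi$ to the atoms.

*Step 1: a convolution identity.* We claim that
$$\bar\mu_s*\bar\nu_1=\bar\nu_s*\bar\mu_1.\tag{A.5}$$
For the location group, $R$ is commutative, so $\alpha\mu_s\nu_1=\beta\mu_1\nu_1=\alpha\nu_s\mu_1$. Cancelling $\alpha$ gives the claim.

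For the location-scale group and $\rho=\sum_ic_iT_i$, define the analytic functions
$$\rho^{[l]}(\lambda)=\sum_ic_i\sigma_i^\lambda a_i^l/l!\qquad(l=0,1,\dots).$$
If $\rho\ne0$, they do not all vanish identically, because $\sum_lt^l\rho^{[l]}(\lambda)=\sum_ic_i\sigma_i^\lambda e^{a_it}$. The composition of $(a,\sigma)$ with $(a',\sigma')$ is $(a+\sigma a',\sigma\sigma')$, so the binomial theorem gives
$$(\rho\rho')^{[l]}(\lambda)=\sum_{j+k=l}\rho^{[j]}(\lambda+k)\,\rho'^{[k]}(\lambda).\tag{A.6}$$

Put $f_s=\mu_s^{[0]}$ and $\tilde f_s=\nu_s^{[0]}$. These positive functions are the moment generating functions of $\bar\mu_s$ and $\bar\nu_s$. Let $l$ be the least index for which $\alpha^{[l]}$ or $\beta^{[l]}$ is not identically zero. Applying (A.6) at order $l$ to (A.4) yields
$$\alpha^{[l]}f_s=\beta^{[l]}f_1,\qquad\alpha^{[l]}\tilde f_s=\beta^{[l]}\tilde f_1.\tag{A.7}$$
Thus $\alpha^{[l]}\not\equiv0$ and $\alpha^{[l]}(f_s\tilde f_1-\tilde f_sf_1)=0$. Analyticity gives (A.5).

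*Step 2: the weights and the values of $\chi$.* Let $A,B,A',B'$ be the supports of $\bar\mu_2,\bar\mu_1,\bar\nu_2,\bar\nu_1$, respectively. By (A.5) and positivity, $A+B'=A'+B$. Let $V$ and $W$ be the rational spans of $A-A$ and $B-B$. Condition 3 gives $|A|=|B|=K$ and $V\cap W=\{0\}$.

Modulo $W$, the set $A'+B$ has at most $K$ points, while each $A+b'$ with $b'\in B'$ has exactly $K$. All these translates therefore coincide modulo $W$. A nonempty finite subset of a rational vector space is not invariant under a nonzero shift. Hence $B'$ lies in one coset of $W$. By symmetry, $A'$ lies in one coset of $V$.

Now reduce (A.5), with $s=2$, modulo $V$. Both $\bar\mu_2$ and $\bar\nu_2$ become point masses, so $\bar\nu_1$ and $\bar\mu_1$ become shifts of each other. Each is supported on a coset of $W$, and the quotient map is injective on $W$. Hence $\bar\nu_1$ is a shift of $\bar\mu_1$ in $\mathbb R$.

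Replacing $F'$ by one of its images removes this shift and preserves (A.4). Cancellation in (A.5) then gives $\bar\nu_s=\bar\mu_s$ for all $s$. For the location group, this says that $\nu_s=\mu_s$.

*Step 3: the locations for the location-scale group.* By Step 2, $\mu_s$ and $\nu_s$ have the same $K$ weights $\omega_{sj}$ and scales $\sigma_{sj}$. Write their locations as $a_{sj}$ and $a_{sj}+\sigma_{sj}c_{sj}$, respectively. Then
$$g_s(\lambda):=\nu_s^{[1]}(\lambda)-\mu_s^{[1]}(\lambda)=\sum_j\omega_{sj}c_{sj}\sigma_{sj}^{\lambda+1}.$$
Apply (A.6) at order $l+1$ to both equations in (A.4) and subtract. Since $\tilde f_s=f_s$ for all $s$, we obtain
$$\alpha^{[l]}(\lambda+1)g_s(\lambda)=\beta^{[l]}(\lambda+1)g_1(\lambda).$$
By (A.7) and analyticity, $f_1(\lambda+1)g_s(\lambda)=f_s(\lambda+1)g_1(\lambda)$. Equivalently,
$$\sum_{j,k}\omega_{sj}\omega_{1k}(c_{sj}-c_{1k})(\sigma_{sj}\sigma_{1k})^{\lambda+1}=0.$$
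The $K^2$ products $\sigma_{sj}\sigma_{1k}$ are distinct by condition 3. Hence all the $c_{sj}$ equal one constant. Shifting $F'$ by this constant gives $\nu_s=\mu_s$ for all $s$.

*Step 4: the labels.* We now have $\mu_1F=\mu_1F'$, so $F$ and $F'$ have the same mean. In every cell of either arm, the truth and the competitor therefore have the same unordered collection of pairs (score, stratum mean).

The competitor's score for stratum $jk$ occurs in row $j$ of the true score table, by the result for the treatment arm. It also occurs in column $k$, by the result for the control arm. The true scores are distinct, so it equals $e_{jk}$. The scores then label the means. Finally, $ACE_u=E[e_u(X)\{m_{1,u}(X)-m_{0,u}(X)\}]/\pi_u$. ∎

## A.4. Proofs of the Results on Balancing and Estimation

*Proof of Corollary 2.* Up to a shift, $G_{zs}$ is the law of $\epsilon_z+\delta_{zs}B_{zs}$, where $\epsilon_z\sim F_z$ and the summands are independent. Both variables in the statement therefore have the law of $\epsilon_z+\delta_{z1}B_{z1}+\delta_{z0}B_{z0}$, up to a shift. Cumulants of order at least two are additive and shift invariant, which gives (3). ∎

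*Proof of Proposition 7.* Give the laws $F_z$ the weak topology. The second-moment bound makes $\Theta$ compact and the means of the $F_z$ continuous. Hence the maps $Q_z(\vartheta)$ are continuous, as are the bounded functions $h_1(\vartheta)=e_u$ and $h_2(\vartheta)=e_u(m_{1,u}-m_{0,u})$.

Stone (1977) proved that nearest neighbor regression of a bounded response is $L^1$-consistent for every covariate distribution on $\mathbb R^p$, provided $k_n\to\infty$ and $k_n/n\to0$. Apply this to each $\varphi_l(S,Y)$ in each arm. For the true conditional laws $Q_{z,x}$ and an independent covariate $X$, it gives $D(\widehat Q_{z,X},Q_{z,X})\to0$ in probability. By the triangle inequality and the definition of $\widehat\vartheta$,
$$\sum_zD\big[Q_z\{\widehat\vartheta(X)\},Q_{z,X}\big]\le2\sum_zD(\widehat Q_{z,X},Q_{z,X})+1/n.$$

Every subsequence therefore has a further subsequence along which the left side tends to zero almost surely. Along it, every limit point of $\widehat\vartheta(X)$ reproduces the observed law at $X$. By identification, it has the true values of $h_1$ and $h_2$. Compactness and bounded convergence now show that $h_j\{\widehat\vartheta(X)\}$ converges in $L^1$ to its true value, for $j=1,2$.

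The second half of the sample is independent of $\widehat\vartheta$. By the law of large numbers, the averages in the numerator and denominator of $\widehat{ACE}_u$ converge in probability to $\pi_uACE_u$ and $\pi_u$. ∎

*Proof of Proposition 8.* Fix $x$. Let $\Psi(\eta)$ list $p_1$, $p_0$ and the right sides of (3) for $z=0,1$ and $j=2,\dots,7$. This map is smooth. We show that the true $\eta$ is the only point with its value of $\Psi$, and that the derivative there is injective.

*Uniqueness.* Suppose $\Psi(\eta')=\Psi(\eta)$. In one arm, let $\mu_s$ and $\nu_s$ be the centered laws of $\delta_{zs}B_{zs}$ under $\eta$ and $\eta'$, regarded as mixing elements. The measures $\mu_1*\nu_0$ and $\nu_1*\mu_0$ have the same moments of orders $0,\dots,7$, and each has at most four atoms. Their difference vanishes because a Vandermonde matrix is invertible.

By (2), $\mu_1$ is not a shift of $\mu_0$. Lemma A.2, with $\alpha=\nu_0$ and $\beta=\nu_1$, shows that $\nu_s$ is a shift of $\mu_s$. Both are centered, so $\nu_s=\mu_s$. Thus (A.3) holds in all four cells, which forces $e'=e$. Since $q_{zs}\ne1/2$, the centered law and $q_{zs}$ determine $\delta_{zs}$. Hence $\eta'=\eta$.

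*Injectivity of the derivative.* Take a tangent vector in the kernel. Fix an arm and suppress $z$. Put $P_s(t)=1-q_s+q_se^{\delta_st}$, whose directional derivative is
$$\dot P_s(t)=\dot q_s(e^{\delta_st}-1)+\dot\delta_sq_ste^{\delta_st}.$$
The function $h=\dot P_1/P_1-\dot P_0/P_0$ vanishes at zero, and so do its derivatives of orders $2,\dots,7$. Thus $P_1(t)P_0(t)\{h(t)-h'(0)t\}$ has a zero of order at least eight at the origin. It is a sum of at most four exponentials with affine coefficients, so it solves a linear differential equation with constant coefficients of order at most eight. It therefore vanishes identically, and $h$ has no complex poles.

The zeros of $P_s$ form the arithmetic progression
$$\big[\log\{(1-q_s)/q_s\}+(2k+1)\pi\mathrm i\big]/\delta_s,\qquad k\in\mathbb Z.$$
The two progressions coincide only if $(q_1,\delta_1)$ equals $(q_0,\delta_0)$ or $(1-q_0,-\delta_0)$, and (2) excludes both cases. So one progression, say that of $P_s$, has infinitely many points outside the other.

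At these points $\dot P_s(t)=0$, while $e^{\delta_st}$ equals the negative constant $-(1-q_s)/q_s$. This forces $\dot\delta_s=\dot q_s=0$. The remaining fraction in $h$ then has no poles, and the same argument makes its two coefficients vanish. The margins and the shares determine $e$ smoothly, so the whole tangent vector is zero.

*Asymptotic Normality.* Let $\widehat\Psi$ be the vector of sample quantities, and let $\Gamma$ be the Jacobian of $\Psi$ at the truth. The moment condition makes $\widehat\Psi$ asymptotically linear. Compactness and uniqueness give $\widehat\eta\to\eta$ in probability. Because $\Gamma$ has full column rank, the first-order condition for least squares gives
$$\widehat\eta-\eta=(\Gamma^\top\Gamma)^{-1}\Gamma^\top\{\widehat\Psi-\Psi(\eta)\}+o_p(n^{-1/2}).$$
The PCE estimators are smooth functions of finitely many such vectors, cell means and cell frequencies. The central limit theorem and the delta method complete the proof. ∎
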